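# Optimal Sequential Tests for the Schulze Winner, and the Price of Computing Them

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential poll should stop as soon as its data identify the winner. For the Schulze method, the hypotheses to be tested are far from convex. Tuynman and Mathieu, who introduced this problem, could treat three candidates and asked how to treat more. We answer the question for any number $N$ of candidates.

We first show that every test supermartingale, including the posterior optimal e-value, needs a number of rounds exponential in $N$. We then construct an e-process, computed by minimum cuts and shortest paths, that identifies the Schulze winner in polynomial time with asymptotically optimal sample size on every instance. This also holds when duels are chosen adaptively. Finally, we show where efficiency has a statistical price, unless NP = RP. Efficient tests that eliminate a given candidate lose an almost polynomial factor. When voters report full rankings, the optimal sample size $\log(1/\alpha)/K$, with $K$ the divergence to the null, becomes $\log(1/\alpha)/K^2$ for efficient tests, and the exponent 2 is tight.

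## 1 Introduction

Counting an election and polling it are different computational tasks. A count examines one preference matrix. A poll must rule out every matrix that would elect someone else, so it has to find the most plausible such matrix. For the Borda rule this is a handful of convex problems. For the Schulze rule, the decomposition of Tuynman and Mathieu (2026) has $D!\,2^D$ convex pieces, where $D=\binom N2$. They therefore restrict their Schulze tests to $N=3$, and leave larger elections as an open problem.

We ask how many samples a polynomial-time Schulze test needs. The benchmark is the lower bound $\log(1/\alpha)/K$ on the expected sample size, where $\alpha$ is the level and $K$ is the KL divergence from the data distribution to the null. The answer depends on the question asked and on the form of the data. The lower bounds in this table assume NP ≠ RP.

| Data | Certifying the winner | Eliminating a candidate |
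|---|---|---|
| Rounds of independent duels | optimal | loses a factor between $2^{(\log N)^{1-c}}$ and $2N$ |
| Adaptively chosen duels | optimal | not studied here |
| Ranked ballots | $1/K$ becomes $1/K^2$, tight exponent | $1/K$ becomes $1/K^2$, tight exponent |

The positive result rests on one observation: a candidate fails to be the sole winner exactly when there is a strong path towards it and a weak cut around it. Although the path must stay inside the cut, the two can be optimised separately. Our upper bounds do not require the parameters to stay away from 0 and 1.

**Prior work in social choice.** Coalitional manipulation of the Schulze rule is tractable (Parkes and Xia, 2012; Gaspers et al., 2013; Müller and Kosub, 2020). Lemma 2 and the descent in Theorem 5(b) adapt the level functions of the last two papers. The margin of victory counted in ballots is NP-hard (Reisch et al., 2014). Döring and Peters (2024) count it in pairwise comparisons instead. For Split Cycle they find it tractable for winners and NP-complete for losers, but they do not treat Schulze. Blom et al. (2023) audit several Condorcet methods and note that their framework does not cover Schulze.

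**Related work in duelling bandits.** Garivier and Kaufmann (2016) and Degenne et al. (2019) obtain optimal identification procedures from an oracle for the closest alternative. We follow their design and supply the oracle. Condorcet and Copeland winners have been studied in depth (Saad et al., 2026; Komiyama et al., 2016). We know of no such result for the Schulze winner.

**Prior work on e-values.** Our e-process is a form of universal inference (Wasserman et al., 2020). Optimal rates without computational constraints are studied by Agrawal and Ramdas (2025), Ram and Ramdas (2026), and Degenne and Serré (2026). It is known that supermartingales can be weak against non-convex nulls (Ramdas et al., 2022; Ram and Ramdas, 2026). We show that for Schulze nulls this happens at every instance bounded away from 0 and 1. Blanc et al. (2025) derive sample-size gaps from NP-hardness in the different setting of PAC learning.

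## 2 Statistical tests for Schulze voting

### 2.1 Two kinds of null hypotheses

Let $N\ge3$. Let $\Theta$ be the set of preference matrices, with entries $\theta_{uv}=1-\theta_{vu}\in[0,1]$ for $u\neq v$. An *arc* is an ordered pair of candidates. Unordered pairs are indexed by $d\in[D]$, each with a fixed orientation. The strength of a path is its smallest entry, and $B_\theta(u,v)$ is the largest strength of a path from $u$ to $v$.

**Definition 1.** Candidate $i$ is a Schulze winner if $B_\theta(i,j)\ge B_\theta(j,i)$ for all $j\ne i$. We write $\Theta^i$ for the set of such matrices, and $A^i=\bigcup_{j\neq i}\Theta^j$.

Rejecting $\Theta^i$ *eliminates* $i$. Rejecting $A^i$ *certifies* $i$ as the sole winner. A winner always exists (Schulze, 2011), and by Parkes and Xia (2012),

$$\theta\in A^i\iff B_\theta(j,i)\ge B_\theta(i,j)\ \text{ for some } j\ne i.\tag{1}$$

Throughout, $H$ denotes either $\Theta^i$ or $A^i$. Both sets are closed and contain the constant matrix $\tfrac12$. Both are preserved when a nondecreasing map $\varphi$ with $\varphi(1-x)=1-\varphi(x)$ is applied to all entries, because $B_{\varphi(\theta)}=\varphi(B_\theta)$.

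**Lemma 1 (Path and cut).** A matrix $\lambda$ lies in $A^i$ if and only if there are $s\ge\frac12$, a set $S\ni i$, and a path from some $j\notin S$ to $i$ such that:

- all vertices of the path except $j$ lie in $S$;
- $\lambda\ge s$ on the arcs of the path;
- $\lambda\le s$ on the arcs leaving $S$.

The number $s$ can be taken among the entries of $\lambda$.

*Proof.* These conditions give $B_\lambda(j,i)\ge s\ge B_\lambda(i,j)$. Conversely, take $j_0$ as in (1) and set $s=B_\lambda(j_0,i)$. Then $s\ge\max(\lambda_{j_0i},\lambda_{ij_0})\ge\frac12$. Let $S$ be the set reachable from $i$ by arcs larger than $s$, so that $j_0\notin S$. Keep the part of a strongest path from $j_0$ to $i$ that starts at its last vertex outside $S$. ∎

A *scheme* for $i$ consists of:

- a ranking $\sigma$ with $i$ first;
- levels $h$, nonincreasing along $\sigma$, with $h(i)=\infty$ and $h(v)\in[0,1]$ otherwise;
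- for each $v\ne i$, a parent $\pi(v)$ ranked above $v$.

A matrix $\lambda$ *obeys* the scheme if $\lambda_{\pi(v)v}\ge h(v)$ for all $v\neq i$, and $\lambda_{uv}\le h(u)$ whenever $h(u)<h(v)$.

**Lemma 2 (Schemes).** A matrix $\lambda$ lies in $\Theta^i$ if and only if it obeys a scheme for $i$, and one can take $h(v)=B_\lambda(v,i)$. A matrix still obeys its scheme after increasing any entries $\lambda_{uv}$ with $u$ above $v$ in $\sigma$.

The proof is in Appendix A.

### 2.2 Three kinds of samples

- **Rounds.** An observation is one independent $\mathrm{Ber}(\theta_d)$ outcome for every pair $d$. Its law is $P_\theta$. This is the model of Tuynman and Mathieu.
- **Chosen duels.** An observation is a fresh outcome for one pair, chosen from the past.
- **Ballots.** Observations are i.i.d. rankings with an arbitrary law $Q$. A ranking $\sigma$ has a 0/1 preference matrix $X^\sigma$, and we set $\theta(Q)=\mathbb E_QX^\sigma$.

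A *test* of $H$ is a rejection time $\tau$, possibly randomised, with $\mathbb P(\tau<\infty)\le\alpha$ whenever the preference matrix is in $H$. It is *efficient* if it processes $t$ observations in time polynomial in $N$, $t$ and $\log(1/\alpha)$. Irrational quantities are rounded against rejection, at inverse-polynomial accuracy, which does not affect our bounds.

For weights $w\in\mathbb R_+^D$, put

$$K_w(p,H)=\inf_{\lambda\in H}\sum_dw_d\,\mathrm{kl}(p_d,\lambda_d).$$

The *rate* $K$ of an instance is, in the three models respectively,

$$K_{(1,\dots,1)}(\theta,H),\qquad \sup_{\|w\|_1=1}K_w(\theta,H),\qquad \inf_{P:\,\theta(P)\in H}\mathrm{KL}(Q,P).$$

It is positive outside the null. The standard change of measure (Garivier and Kaufmann, 2016; Agrawal and Ramdas, 2025) gives, for every test and every $T$,

$$\mathbb E[\tau]\ge\frac{\log(1/\alpha)}K,\qquad \mathbb P(\tau\le T)\le\frac{TK+\log2}{\log(1/\alpha)}.\tag{2}$$

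**Definition 2.** A test has *loss* $\rho$ if, on every instance outside the null and for all $\alpha,\varepsilon\in(0,1)$,

$$\mathbb E[\tau]\le(1+\varepsilon)\,\rho\,\frac{\log(1/\alpha)}K+\mathrm{poly}(N,1/K,1/\varepsilon).\tag{3}$$

The polynomial depends neither on $\alpha$ nor on the instance. By (2), a test with loss 1 is asymptotically optimal on every instance. The polynomial remainder prevents a test from waiting exponentially long and then using exhaustive search.

## 3 E-values for Schulze voting

### 3.1 The limits of test supermartingales

The posterior optimal e-value (POE) is the best test supermartingale for a given prior. For Schulze nulls, this entire class is too small.

**Theorem 1.** Fix $b\in(0,\frac12]$ and $a\in(0,b/2]$. In the round model, let $(E_t)$ be nonnegative with $E_0\le1$, and a supermartingale under every $\lambda\in H\cap[a,1-a]^D$. Let $\tau$ be the first $t$ with $E_t\ge1/\alpha$. For $N\ge N_0(b)$ and every $\theta\in[b,1-b]^D$,

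$$\mathbb P_\theta(\tau\le T)\le\alpha+Te^{-bN/5},\qquad \mathbb E_\theta[\tau]\ge\tfrac12e^{bN/5}\log(1/\alpha).$$

*Proof.* Draw a tournament with independent arcs, orienting $u\to v$ with probability $(\theta_{uv}-a)/(1-2a)\ge b/2$. Let $\lambda$ equal $1-a$ on its arcs. The average of $P_\lambda$ is exactly $P_\theta$.

If the tournament is strongly connected, every candidate is a winner, so $\lambda\in H$. For large $N$, the probability $r$ of the opposite event satisfies

$$r\le\sum_{k=1}^{N-1}\binom Nk\Big(1-\frac b2\Big)^{k(N-k)}\le2\sum_{k\ge1}\big(Ne^{-bN/4}\big)^k\le e^{-bN/5}.$$

Thus $P_\theta\ge(1-r)P_0$ for a mixture $P_0$ of null laws. Each of these laws has full support, so the supermartingale inequality holds after every history. By linearity it also holds for i.i.d. draws from $P_0$.

Ville's inequality under $P_0$ and a coupling of the first $T$ rounds give the first bound. The change of measure to $P_0$ gives the second, since $\mathrm{KL}(P_\theta,P_0)\le-\log(1-r)\le2r$. ∎

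For example, suppose candidate 1 wins each of its duels with probability $2/3$, and all other duels are fair. POE needs exponentially many rounds to certify candidate 1 or to eliminate candidate 2. The test of Theorem 4(b) needs $O(\log(N/\alpha))$.

Tuynman and Mathieu state their guarantees through the divergence to the one-round reverse information projection. For convex nulls this divergence equals $K$. Here it is exponentially smaller, so their first-order optimality does not extend to Schulze nulls.

### 3.2 An e-process on a grid

Let $G_m=\{k/(2m):1\le k\le2m-1\}$ and $H_m=H\cap G_m^D$.

**Lemma 3 (Rounding).** For each $\lambda\in H$ there is $\lambda'\in H_m$ with $\lambda'_{uv}\ge e^{-1/m}\lambda_{uv}$ on every arc. Moreover, if $m\ge2$ and $\|p-q\|_\infty\le1/m$, then

$$|K_w(p,H)-K_w(q,H)|\le\omega_m\|w\|_1,\qquad\omega_m=\frac{3+2\log m}m.$$

The proof is in Appendix A.

In the first two models, suppose pair $d$ has been compared $n_d$ times, with empirical frequency $\hat p_d$. Write $\mathbf n=(n_d)$ and $n=\sum_dn_d$, and let $\mathcal L(\lambda)$ be the likelihood. Define

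$$E^H=\frac{\int_{[0,1]^D}\mathcal L(\lambda)\,d\lambda}{e\,\max_{\lambda\in H_n}\mathcal L(\lambda)}.$$

**Lemma 4.** Under any $\theta$, with probability at least $1-\alpha$, no $E^H$ with $\theta\in H$ ever reaches $1/\alpha$. Moreover,

$$\log E^H\ge\min_{\lambda\in H_n}\sum_dn_d\,\mathrm{kl}(\hat p_d,\lambda_d)-D\log(n+1)-1,\tag{4}$$

and this minimum is at least $K_{\mathbf n}(\hat p,H)$.

*Proof.* If $\theta\in H$, Lemma 3 with $m=n$ shows that the denominator is at least $\mathcal L(\theta)$. All such $E^H$ are therefore bounded by the single nonnegative supermartingale $\int\mathcal L/\mathcal L(\theta)$, and Ville's inequality applies. For (4), the Beta integral gives $\int\mathcal L\ge\mathcal L(\hat p)/\prod_d(n_d+1)$. ∎

## 4 Statistical testing with many candidates

### 4.1 Certifying the winner

We stop and name $i$ as soon as $E^{A^i}\ge1/\alpha$. With chosen duels, we check this rule at the end of epochs $k=1,2,\dots$. Put $\mathcal K_w(p)=\max_iK_w(p,A^i)$, and start from $\hat p=\frac12$. Epoch $k$ has two steps.

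1. Compute a probability vector $w^k$ with $\mathcal K_{w^k}(\hat p)\ge\sup_{\|w\|_1=1}\mathcal K_w(\hat p)-1/k$.
2. Compare each pair $d$ exactly $\lfloor kw^k_d\rfloor+1$ times.

**Theorem 2 (Optimal certification in polynomial time).** With rounds and with chosen duels, this procedure is efficient. For every $\theta\in\Theta$, it names a candidate who is not the sole Schulze winner with probability at most $\alpha$. For each $i$, the first check at which $E^{A^i}\ge1/\alpha$ defines a test of $A^i$ with loss 1. In particular, if $\theta$ has sole winner $i$ and $K$ is its rate against $A^i$, the procedure satisfies

$$\limsup_{\alpha\to0}\frac{\mathbb E_\theta[\tau]}{\log(1/\alpha)}\le\frac1K.$$

The proof is in Appendix C. No identification procedure has a smaller limit, whatever its running time, because the change of measure gives $\mathbb E_\theta[\tau]\ge\mathrm{kl}(1-\alpha,\alpha)/K$ for $\alpha<\frac12$.

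### 4.2 Eliminating a candidate

Tuynman and Mathieu conduct their Borda poll by rejecting the losers one at a time. For Schulze, this is the harder direction.

**Theorem 3.** Consider the null $\Theta^i$ in the round model.

(a) The test based on $E^{\Theta^i}$ has loss 1.

(b) There is an efficient test with loss $2N$.

(c) Unless NP = RP, no efficient test has loss $2^{(\log N)^{1-c}}$, for any $c\in(0,1)$. This holds even if (3) is required only for $\theta\in[\frac14,\frac34]^D$.

Parts (a) and (b) are proved in Appendix C, and part (c) in Appendix E.

### 4.3 Polls with full ballots

The comparisons made by one voter are dependent. A test can gain a great deal from this dependence, but an efficient test cannot always exploit it.

The *box test* rejects at the first $t$ for which no matrix of $H$ is within sup-distance

$$r_t=\sqrt{\frac{\log(2Dt(t+1)/\alpha)}{2t}}$$

of the empirical matrix. Let $\Delta$ be the sup-distance from the true matrix to $H$.

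**Theorem 4 (A square law).** In the ballot model, the following hold both for $H=A^i$ and for $H=\Theta^i$.

(a) Without a limit on computation, there is a test with loss 1.

(b) The box test is efficient and has $\mathbb E[\tau]=O\big(\Delta^{-2}\log\frac N{\alpha\Delta}\big)$, a bound that also holds with rounds. For ballots, $K\le2\Delta$, and hence

$$\mathbb E[\tau]=O\Big(\frac1{K^2}\log\frac N{\alpha K}\Big).$$

(c) Fix $c\in(0,1]$ and $C\ge0$. Unless NP = RP, no efficient test satisfies, on all instances outside the null,

$$\mathbb E[\tau]\le N^C\,\frac{\log(1/\alpha)}{K^{2-c}}+\mathrm{poly}(N,1/K).$$

Parts (a) and (b) are proved in Appendix D, and part (c) in Appendix E.

The validity of the box test uses only Hoeffding's inequality at fixed times, which also holds without replacement (Hoeffding, 1963). It therefore gives a polynomial-time risk-limiting audit for Schulze elections with complete rankings.

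## 5 Computing the projection: minimum cuts and shortest paths

Let $G\subset[0,1]$ be finite and symmetric about $\frac12$. Take arbitrary costs $f_{uv}:G\to[0,\infty)$ with $f_{vu}(1-x)=f_{uv}(x)$, and put $F(\lambda)=\sum_{u<v}f_{uv}(\lambda_{uv})$. The negative log-likelihood has this form.

**Theorem 5.**

(a) A minimiser of $F$ over $A^i\cap G^D$ can be found in $O(|G|N^5)$ operations.

(b) Given $\beta\ge0$, in $\mathrm{poly}(N,|G|)$ operations one can either certify that $F>\beta$ on $\Theta^i\cap G^D$, or find a matrix in that set with $F\le2N\beta$.

We describe the algorithm for (a) here and give the proofs in Appendix B. Subtract constants so that each cost has minimum 0. The costs of raising and of lowering an arc to $s$ are

$$f^+_{uv}(s)=\min_{x\in G,\,x\ge s}f_{uv}(x),\qquad f^-_{uv}(s)=\min_{x\in G,\,x\le s}f_{uv}(x).$$

**Algorithm 1.** For every $s\in G$ with $s\ge\frac12$, and every arc $(j,v)$ with $j\ne i$:

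1. Compute the shortest-path distance from $v$ to $i$, with lengths $f^+(s)$.
2. Compute the minimum cut from $i$ to $j$, with capacities $f^-(s)$ and with the arc $(v,j)$ deleted.
3. Let $\Phi(s,j,v)$ be the sum of these two values and $f^+_{jv}(s)$.

Return the smallest value of $\Phi$.

## 6 Conclusion and future work

From independent duels, the Schulze winner can be identified with optimal sample size in polynomial time, although no test supermartingale comes close. From ranked ballots, polynomial time squares the dependence on the rate in the worst case.

Three questions remain. We have not closed the gap between parts (b) and (c) of Theorem 3. We have not optimised the running times or the remainder in (3), and we have run no experiments. Finally, the ballots of Theorem 4(c) are highly structured, and it would be useful to know for which natural ranking models the optimal rate is efficiently attainable.

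## A Proofs of Lemmas 2 and 3

**Lemma 2.** Suppose $\lambda$ obeys a scheme. The chain of parents gives $B_\lambda(i,v)\ge h(v)$. Every path from $v$ to $i$ contains an arc $(x,y)$ with $h(x)\le h(v)<h(y)$, so $B_\lambda(v,i)\le h(v)$. Hence $\lambda\in\Theta^i$.

Conversely, let $\lambda\in\Theta^i$ and $h(v)=B_\lambda(v,i)$. Since $h(u)\ge\min(\lambda_{uv},h(v))$, we have $\lambda_{uv}\le h(u)$ whenever $h(u)<h(v)$.

Each $v\neq i$ is reached from $i$ by a path of strength at least $h(v)$, and every vertex on such a path has level at least $h(v)$. Choose such a path with the fewest arcs, and let $\pi(v)$ precede $v$ on it. Rank the candidates by decreasing level, breaking ties by increasing number of arcs. Then $\pi(v)$ is above $v$.

Finally, $\lambda_{uv}\le h(u)$ is the same as $\lambda_{vu}\ge1-h(u)$. So every constraint is a lower bound on an entry directed down the ranking. ∎

**Lemma 3.** Round each entry towards $\frac12$ to the next point of $G_m$. This map is nondecreasing and symmetric, so it preserves $H$. An entry that decreases stays at least $\frac12$ and moves by at most $1/(2m)$. It therefore shrinks by a factor of at most $1+1/m\le e^{1/m}$. In particular, rounding increases each $\mathrm{kl}(p_d,\lambda_d)$ by at most $1/m$.

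With $\mathrm{Ent}$ the binary entropy, for $x\in G_m$ we have

$$\mathrm{kl}(q_d,x)-\mathrm{kl}(p_d,x)=\mathrm{Ent}(p_d)-\mathrm{Ent}(q_d)+(p_d-q_d)\log\frac x{1-x}\le\frac{1+\log m+\log 2m}m.$$

Add the two errors, take the infimum over $\lambda$, and exchange $p$ and $q$. ∎

## B Proof of Theorem 5

Let $c_0\ge0$ be the total constant subtracted from the costs. It does not affect (a). In (b), certify at once if $\beta<c_0$. Otherwise use the budget $\beta-c_0$, noting that $c_0+2N(\beta-c_0)\le2N\beta$. We may thus assume that every cost has minimum 0.

**Part (a).** Let $\lambda\in A^i\cap G^D$. Take the path and cut of Lemma 1, and let $(j,v)$ be the first arc of the path. The arc $(j,v)$, the rest of the path, and the arcs leaving $S$ other than $(v,j)$ all involve distinct unordered pairs. Hence $F(\lambda)\ge\Phi(s,j,v)$.

Conversely, fix $(s,j,v)$, a shortest simple path from $v$ to $i$, and the source side $S$ of a minimum cut. The path need not stay in $S$. Prepend $(j,v)$ to it, and let $j'$ be the last vertex of this walk outside $S$. Build $\lambda$ as follows, always at the cheapest admissible grid value.

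1. Raise to at least $s$ the arcs of the walk from that occurrence of $j'$ onwards. If $v\in S$, raise $(j,v)$ too.
2. Lower to at most $s$ every arc leaving $S$ whose reverse was not raised.
3. Give all other pairs a value of cost 0.

Every raised arc lies inside $S$ or enters $S$, and those inside $S$ form a simple path. So the instructions do not conflict. The reverse of a raised arc is at most $1-s\le s$. By Lemma 1, $\lambda\in A^i$.

Step 1 costs at most $f^+_{jv}(s)$ plus the distance. Step 2 never lowers $(v,j)$, so it costs at most the cut. Hence $F(\lambda)\le\Phi(s,j,v)$.

There are at most $|G|N^2$ triples, and each takes $O(N^3)$ operations.

**Part (b).** Consider levels with $h(i)=\infty$ and $h(v)\in G$ otherwise. Call $v$ *good* for $h$ if both conditions hold:

1. $\sum_{u:\,h(u)<h(v)}f^-_{uv}(h(u))\le\beta$;
2. either $v=i$, or some path from $i$ to $v$ has all its vertices at level at least $h(v)$ and has $f^+(h(v))\le\beta$ on each arc.

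If some $\lambda\in\Theta^i\cap G^D$ has $F(\lambda)\le\beta$, then all vertices are good for the levels given by Lemma 2.

Suppose $h'\le h$, $h'(v)=h(v)$, and $v$ is good for $h'$. Then $v$ is good for $h$. Indeed, the sum for $h$ runs over a subset of the indices, its terms are no larger, and the same path works.

Start with $h(v)=\max G$ for all $v\neq i$. While some $v$ is not good, lower $h(v)$ by one grid step. Stop with failure if $v=i$ or if $h(v)$ is already minimal. By the previous paragraph, any $h'$ for which all vertices are good satisfies $h'\le h$ throughout, and its existence prevents failure. Failure therefore certifies $F>\beta$. There are at most $N|G|$ steps.

If all vertices become good, construct parents and a ranking from the paths in condition 2, as in the proof of Lemma 2. This gives a scheme. Its parent constraints cost at most $(N-1)\beta$, and its other constraints cost at most $N\beta$ by condition 1. Two constraints on the same pair are lower bounds on the same entry, so meeting both costs at most the sum. The cheapest matrix obeying the scheme has $F\le2N\beta$. ∎

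## C Proofs of Theorem 2 and Theorem 3(a), (b)

The error bounds follow from Lemma 4. For Theorem 3(b), apply Theorem 5(b) to the minimum in (4), with budget

$$\beta_n=\log(1/\alpha)+D\log(n+1)+1,$$

and reject when it issues a certificate. A certificate implies $E^H\ge1/\alpha$. One is necessarily issued when $K_{\mathbf n}(\hat p,H)>2N\beta_n$.

**Computation.** Theorem 5(a) computes $E^{A^i}$. To find $w^k$, consider for each $i$ the game with payoff $\sum_dw_d\,\mathrm{kl}(\hat p_d,\lambda_d)$, where $\lambda\in A^i\cap G_{2k}^D$. Payoffs lie in $[0,\log4k]$, and Theorem 5(a) computes best responses to $w$.

Multiplicative weights finds a $1/(2k)$-optimal $w$ with $O(k^2\log^2(4k)\log D)$ best responses (Freund and Schapire, 1999). By Lemma 3, the grid changes the value of any $w$ by at most $1/(2k)$. Keeping the best $i$ gives $w^k$.

**Concentration.** It suffices to prove (3) for $\varepsilon\le1/10$, with $1+O(\varepsilon)$ in place of $1+\varepsilon$. Choose $m\ge 2$, polynomial in $D$, $1/K$ and $1/\varepsilon$, such that $D\omega_m\le\varepsilon K$.

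Give each pair an infinite i.i.d. sequence of outcomes. Let $U$ be the largest $l$ such that, for some pair $d$, the mean of the first $l$ outcomes differs from $\theta_d$ by more than $1/m$. Set $U=0$ if there is no such $l$. Hoeffding's inequality gives

$$\mathbb P(U\ge u)\le\sum_{l\ge u}2De^{-2l/m^2}.$$

So every fixed moment of $U$ is polynomial in $D$ and $m$.

**Rounds.** After $t>U$ rounds, Lemma 3 gives $K_{\mathbf n}(\hat p,H)\ge(1-\varepsilon)Kt$. Each test has stopped once this exceeds $\rho\beta_{Dt}$, where $\rho$ is $1$ or $2N$. Beyond a polynomial time $t_0$, we have $\rho(D\log(Dt+1)+1)\le\varepsilon Kt$. Therefore

$$\tau\le\frac{\rho\log(1/\alpha)}{(1-2\varepsilon)K}+U+t_0+1,$$

and (3) follows by taking expectations.

**Chosen duels.** Let $i$ be the sole winner. Then $\theta\in A^j$ for all $j\ne i$, so $\mathcal K_w(\theta)=K_w(\theta,A^i)$. Put $k_0=\max(U+1,\lceil1/(\varepsilon K)\rceil)$. Before any epoch $l>k_0$, each pair has more than $U$ outcomes. Two uses of Lemma 3 give

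$$K_{w^l}(\theta,A^i)\ge K-2\omega_m-1/l\ge(1-3\varepsilon)K.$$

After $k>k_0$ epochs, $\mathbf n\ge\sum_{l\le k}lw^l$ coordinatewise, and $k(k+1)/2\le n\le k(k+1)/2+Dk$. The map $w\mapsto K_w$ is monotone, homogeneous and superadditive, so

$$K_{\mathbf n}(\theta,A^i)\ge(1-3\varepsilon)K\,(n-Dk-k_0^2).$$

By Lemma 3 and (4),

$$\log E^{A^i}\ge(1-4\varepsilon)Kn-K(Dk+k_0^2)-D\log(n+1)-1.$$

Since $n\ge k^2/2$, there is $k_1$, polynomial in $k_0$, $D$, $1/K$ and $1/\varepsilon$, such that two facts hold for all $k\ge k_1$. First, the right side is at least $(1-5\varepsilon)Kn$. Second, the next epoch uses at most $\varepsilon n$ duels. Hence

$$\tau\le\frac{(1+\varepsilon)\log(1/\alpha)}{(1-5\varepsilon)K}+k_1^2+Dk_1.$$

The moment bounds on $U$ finish the proof. ∎

## D Proof of Theorem 4(a), (b)

**Part (b).** By Hoeffding's inequality and a union bound, the true matrix lies in all the boxes with probability at least $1-\alpha$. Once $r_t<\Delta/2$, we have $\mathbb P(\tau>t)\le2De^{-t\Delta^2/2}$. Summing over $t$ gives the first bound. Neither step uses independence between pairs.

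By the last claim of Lemma 2, a box, intersected with $[0,1]^D$, meets $\Theta^j$ only if one of its corners does. Apply Theorem 5(b) with $\beta=0$, with $G$ the set of endpoints, and with cost 0 inside each interval and 1 outside. This decides whether the box meets $\Theta^j$. Running over $j\ne i$ decides whether it meets $A^i$.

To bound $K$, take $\lambda\in H$ at distance $\Delta$ from $\theta=\theta(Q)$. It lies in some $\Theta^j\subseteq H$, so it obeys a scheme for $j$ with some ranking $\sigma$. Put

$$\varphi(x)=\frac{x+\Delta}{1+2\Delta},\qquad P=\frac{Q+2\Delta\,\delta_\sigma}{1+2\Delta},$$

where $\delta_\sigma$ is the point mass at $\sigma$. The matrix $\varphi(\lambda)$ obeys the same scheme with levels $\varphi(h)$. For $u$ above $v$,

$$\theta(P)_{uv}=\frac{\theta_{uv}+2\Delta}{1+2\Delta}\ge\varphi(\lambda_{uv}).$$

So $\theta(P)\in H$, and $K\le\mathrm{KL}(Q,P)\le\log(1+2\Delta)\le2\Delta\le1$.

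**Part (a).** We use mixtures of affine bets, as in Agrawal et al. (2021). For $\theta'\in H$, its *cell* $\mathcal C\subseteq\Theta$ is defined by the inequalities $\lambda_{uv}-\lambda_{xy}\ge0$ that $\theta'$ satisfies. Every matrix in $\mathcal C$ is a nondecreasing image of $\theta'$, so $\mathcal C\subseteq H$. There are at most $(2D)^{2D}$ cells. They cover $H$, and each contains the constant matrix $\frac12$.

Let $\mathcal F_{\mathcal C}$ be the set of affine functions $f$ with $f(\frac12)=1$, $f\le1$ on $\mathcal C$, and $f(X^\sigma)\ge0$ for all $\sigma$. A ranking and its reverse average to $\frac12$, so $f(X^\sigma)\le2$.

Some $f_{\mathcal C}\in\mathcal F_{\mathcal C}$ has $\mathbb E_Q\log f_{\mathcal C}\ge K$. To see this, let $P^*$ minimise $\mathrm{KL}(Q,P)$ subject to $\theta(P)\in\mathcal C$. The minimum is finite, because the uniform law is feasible. Let $g=Q/P^*$ on the support of $Q$, and $g=0$ elsewhere. First-order optimality gives $\mathbb E_Pg\le1$ for all feasible $P$. By linear programming duality, some nonnegative combination $\psi$ of the forms defining $\mathcal C$ satisfies $g(\sigma)+\psi(X^\sigma)\le1$ for all $\sigma$. Take $f_{\mathcal C}=1-\psi$.

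For the sup norm over rankings, the functions $f-1$ lie in the unit ball of a space of dimension at most $D$. For $\eta=2^{-k}$, take an $\eta$-net of $\mathcal F_{\mathcal C}$ with at most $(3/\eta)^D$ elements. Replace each element $f$ by $\eta+(1-\eta)f$, and call the result $\mathcal N_{\mathcal C,k}\subseteq\mathcal F_{\mathcal C}$. On rankings its elements take values in $[\eta,2]$, and one of them is at least $(1-\eta)f_{\mathcal C}$. Define

$$E_t=\min_{\mathcal C}\sum_{k\ge1}\frac{2^{-k}}{|\mathcal N_{\mathcal C,k}|}\sum_{f\in\mathcal N_{\mathcal C,k}}\prod_{l\le t}f(X^{\sigma_l}).$$

If $\theta(P)\in\mathcal C$, the term for $\mathcal C$ is a test supermartingale under $P$. So rejecting when $E_t\ge1/\alpha$ is valid.

Under $Q$, take $\eta=2^{-k}\in(\varepsilon K/4,\varepsilon K/2]$. Each net then contains a function whose expected logarithm is at least $K-2\eta\ge(1-\varepsilon)K$. By Hoeffding's inequality,

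$$\log E_t\ge(1-2\varepsilon)Kt-(D+1)\log(3/\eta),$$

except with probability at most $(2D)^{2D}\exp\big(-2t\varepsilon^2K^2/\log^2(2/\eta)\big)$. Summing the tail of $\tau$ and rescaling $\varepsilon$ gives (3) with $\rho=1$. ∎

## E Proofs of the hardness results

### E.1 From tests to algorithms

**Lemma 5.** Suppose that each input of an NP-hard promise problem is mapped, in polynomial time, to an efficiently samplable instance and to polynomially bounded numbers $R,Z\ge1$. Suppose that yes-inputs have $K\le1/(36R)$. If an efficient test has $\mathbb E[\tau]\le R\log(1/\alpha)+Z$ on all no-inputs, then NP = RP.

*Proof.* Choose $\alpha$ so that $\log(1/\alpha)$ is polynomially bounded and at least $\max(6,Z)$. Simulate the test for $T=\lfloor6R\log(1/\alpha)\rfloor$ observations. On a no-input, it rejects with probability at least $2/3$, by Markov's inequality. On a yes-input, (2) bounds this probability by $6RK+(\log2)/6<1/3$. So NP ⊆ BPP, which implies NP = RP (Ko, 1982). ∎

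### E.2 Proof of Theorem 3(c)

For a monotone AND/OR formula without constants, let $\mathrm{OPT}\ge1$ be the least number of true variables in a satisfying assignment. Let $M\ge2$ count its nodes, with one node per variable and one per gate. Dinur and Safra (2004) show that, for every $c'\in(0,1)$, it is NP-hard to distinguish $\mathrm{OPT}\le k$ from $\mathrm{OPT}\ge gk$, where $g=2^{(\log M)^{1-c'}}$ and $k$ is part of the input. We may assume $gk\le M$.

The candidates are the nodes, $M$ *copies* of each variable, and $M^2$ *hubs*, one of which is $i$. So $N\le3M^2$. Put $\eta=1/(32M)$, and list the following arcs.

| Value of $\theta$ | Arcs |
|---|---|
| $3/4$ | a directed cycle through the hubs; each input to its AND gates; each copy to its variable |
| $5/8+2\eta$ | the output node to each hub |
| $5/8$ | each input to its OR gates; $i$ to each copy |

Pairs carrying no listed arc have value $\frac12$. We claim that

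$$2M\eta^2\,\mathrm{OPT}\le K\le44M\eta^2\,\mathrm{OPT}.\tag{5}$$

*Upper bound.* Take an optimal assignment. Let $S$ consist of the hubs, the true nodes, and the copies of the true variables. Raise to $s'=5/8+2\eta$ the arcs from $i$ to these copies. For each true OR gate, also raise to $s'$ one arc from a true input. At most $2M\,\mathrm{OPT}$ arcs change, each at cost at most $(2\eta)^2/(s'(1-s'))\le22\eta^2$. Now $i$ is a winner:

- For another hub $v$, $B(i,v)=3/4$, which is the largest entry.
- For any other $v\in S$, $B(i,v)\ge s'$, and no arc entering the set of hubs exceeds $s'$.
- For $v\notin S$, $B(i,v)\ge5/8$, and no arc entering $S$ exceeds $5/8$.

*Lower bound.* Let $\lambda\in\Theta^i$, and call an arc *heavy* if its value in $\lambda$ is at least $5/8+\eta$. By Pinsker's inequality, the cost is at least $2M^2\eta^2\ge2M\eta^2\,\mathrm{OPT}$ in each of these cases:

- an unlisted arc is heavy;
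- an arc of value $3/4$ in $\theta$ is not heavy;
- no arc from the output to a hub is heavy.

Otherwise, let $S$ be the set of candidates with a heavy path to $i$, including $i$ itself. It contains the output, and the tail of every heavy arc whose head is in $S$. Since $i$ is a winner, each $v\in S\setminus\{i\}$ has a heavy incoming arc, which must be listed.

So an AND gate in $S$ has all its inputs in $S$, and an OR gate in $S$ has at least one. The variables in $S$ therefore form a satisfying assignment. All their copies are in $S$, so the arcs from $i$ to these copies are heavy. There are at least $M\,\mathrm{OPT}$ such arcs, and each costs at least $2\eta^2$. This proves (5).

Suppose an efficient test has loss $\rho=2^{(\log N)^{1-c}}$. Put $R=2\rho/(2M\eta^2gk)\ge1$. On no-inputs, (3) and (5) give $\mathbb E[\tau]\le R\log(1/\alpha)+\mathrm{poly}(M)$. On yes-inputs, $RK\le44\rho/g$. For $c'<c$ and large $M$, this is at most $1/36$, and Lemma 5 applies. ∎

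### E.3 Proof of Theorem 4(c)

We reduce from 3-SAT. The layered graph follows the reduction to paths with forbidden pairs of Gabow et al. (1976). Here, dependence between comparisons is what forbids a pair.

**Candidates.** Let $C_1,\dots,C_r$ be the clauses. Add a fresh variable $z_0$ and the clause $C_0=z_0\vee\neg z_0$, whose two literal occurrences we call $o_+$ and $o_-$. Each literal occurrence $o$ gives two candidates $a_o,b_o$ and a *literal arc* $(a_o,b_o)$. Add three candidates $i,j,q$, and put $J=\{j,b_{o_+},b_{o_-}\}$. The *strong* arcs are:

- from $i$ to every $a_o$, and to every $b_o\notin J$;
- a directed triangle on $J$;
- from $j$ to $a_o$, for $o\in C_1$;
- from $b_o$ to $a_{o'}$, for $o\in C_l$, $o'\in C_{l+1}$ and $1\le l<r$;
- from $b_o$ to $q$, for $o\in C_r$.

The only *medium* arc is $(q,i)$. No pair carries two of these arcs.

**Ballots.** A ranking *encodes* an assignment if $a_o$ is above $b_o$ exactly when the literal $o$ is true. Fix an order of the blocks $\{a_o,b_o\}$, $\{i\}$, $\{j\}$ and $\{q\}$. A *block ranking* uses this order or its reverse, according to an independent fair coin. The order within each block is specified separately.

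Put $\gamma=1/(4N^2)$, and let $0<\delta\le\gamma^2/32$. The law $Q$ is the following mixture.

1. For each strong arc $(u,v)$ with weight $3\gamma$, and for the medium arc with weight $2\gamma$: a fair choice between two rankings, as in McGarvey (1953). The first encodes the all-true assignment and puts $u$ immediately above $v$. The second is its reverse with $u$ and $v$ swapped back, and encodes the all-false assignment. The first exists because the literal arcs form a matching, and so remain acyclic when $u$ and $v$ are merged.
2. With weight $\gamma$: a block ranking with every $a_o$ above $b_o$.
3. With weight $\delta$: a block ranking encoding a uniform assignment, except that $a_o$ is above $b_o$ for both $o\in C_0$.
4. With the remaining weight $w\ge\frac12$: a block ranking encoding a uniform assignment.

The margins $2\theta(Q)-1$ are $3\gamma$ on strong arcs and $2\gamma$ on the medium arc. They are $\gamma+\delta$ on the literal arcs of $C_0$, $\gamma$ on the other literal arcs, and 0 on all remaining pairs.

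**If the formula is satisfiable, then $K\le2N\delta^2$.** Define $P$ by changing component 4 only. Each variable other than $z_0$ now agrees with a fixed satisfying assignment with probability $(1+\delta/w)/2$, independently. In $C_1,\dots,C_r$, true literals get margin $\gamma+\delta$ and false ones get $\gamma-\delta$. No other margin changes.

Then $j$ reaches $i$, and hence every candidate, along margins of at least $\gamma+\delta$. No arc entering $J$ has a larger margin. Inside $J$, the triangle has the largest margin of all. So $\theta(P)\in\Theta^j\subseteq A^i$. By data processing,

$$\mathrm{KL}(Q,P)\le wN\,\mathrm{kl}\Big(\frac12,\frac{1+\delta/w}2\Big)=-\frac{wN}2\log\Big(1-\frac{\delta^2}{w^2}\Big)\le2N\delta^2.$$

**If it is unsatisfiable, then $K\ge\delta/3$.** Let $P$ be any law with $\lambda=\theta(P)\in A^i$. If some margin differs from its value under $Q$ by at least $\gamma/4$, Pinsker's inequality gives $\mathrm{KL}(Q,P)\ge\gamma^2/32\ge\delta$.

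Otherwise, the arcs of $\lambda$ fall into strictly ordered classes: strong, then medium, then literal, then all others. Each $v\notin J\cup\{i\}$ is reached from $i$ by strong arcs, and no strong arc enters $i$. So (1) must hold with some $v\in J$.

Let $s$ be the larger value of the two literal arcs of $C_0$. Then $B_\lambda(v,i)\ge B_\lambda(i,v)\ge s$. A strongest path from $v$ to $i$ thus uses only strong, medium and literal arcs. It must cross a literal arc, of value at least $s$, in each of $C_1,\dots,C_r$. Since the formula is unsatisfiable, two of these literals, $o$ and $o'$, are complementary.

Let $X_o$ indicate that $a_o$ is above $b_o$, and put

$$Y=X_{o_+}+X_{o_-}-X_o-X_{o'}.$$

Then $Y\ge-2$ and $\mathbb E_PY\le0$. Under $Q$, we have $Y=1$ in component 3 and $Y=0$ in all other components. The variational inequality for the divergence gives

$$\mathrm{KL}(Q,P)\ge\mathbb E_Q\log(1+Y/2)-\log\mathbb E_P[1+Y/2]\ge\delta\log\tfrac32\ge\delta/3.$$

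**Conclusion.** Since $\Theta^j\subseteq A^i$, both estimates hold for both nulls. Suppose a test as in Theorem 4(c) exists, and put $R=N^C(3/\delta)^{2-c}$. For unsatisfiable formulas, $\mathbb E[\tau]\le R\log(1/\alpha)+\mathrm{poly}(N,1/\delta)$. For satisfiable ones, $RK\le18N^{C+1}\delta^c$. Taking $\delta=N^{-L}$, for a large enough integer constant $L$, makes this at most $1/36$. Lemma 5 gives NP = RP. ∎
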